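# The Size–Accuracy Tradeoff of Convex Rate-Cost Formulas for Controlled Markov Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The rate-cost function measures how much information must reach a controller to hold its average cost below a target. Atay, Chandrasekaran and Kostina showed that it is the value of a small convex program when the next state depends only on the last action, and they asked about controlled Markov systems. We determine how large a convex program must be to approximate it for such systems.

We consider finite communicating systems with at most $M$ states and actions. A program may depend arbitrarily on the transition kernel, and it receives the cost function through one linear constraint. It has linear equations and $N$ arbitrary convex constraints, each of dimension at most $M^{1-\theta}$ for a fixed $\theta\in(0,1)$. This covers linear, second-order cone and relative entropy programs. For large $M$ and $M\le N\le 2^{M^{\gamma}}$, where $\gamma=\gamma(\theta)>0$, the least worst-case error is $\Theta\big((\log M)^2/\log N\big)$ bits. The lower bound is unconditional, and a multi-letter program attains it. Programs of polynomial size in this class therefore err by $\Omega(\log M)$ bits, the order of the trivial bound.

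The lower bound extends to the operational coding rate and, for constraints of dimension at most $M^{1/4}$, to sequential coding of uncontrolled Markov sources. Under the exponential time hypothesis, no polynomial-time algorithm has worst-case error $o(\log M)$.

## I. Introduction

When the link from a sensor to a controller is rate-limited, a basic design question is how many bits per step are needed to keep the average cost below a level $D$. Up to a logarithmic term, the answer is the rate-cost function [2]

$$
F(D)=\lim_{n\to\infty}F_n(D),\qquad 
F_n(D)=\min\Big\{\tfrac1n I(X_{[n]}\to U_{[n]}):\ \tfrac1n\textstyle\sum_{t=1}^n\mathbb E[c(X_t,U_t)]\le D\Big\}. \tag{1}
$$

Here $X_t$ is the state, $U_t$ is the action, and $I(X_{[n]}\to U_{[n]})=\sum_t I(X_{[t]};U_t\mid U_{[t-1]})$ is the directed information. The minimum is over causal policies $\{P_{U_t\mid X_{[t]},U_{[t-1]}}\}$.

Each $F_n$ is a convex program, but its size is exponential in $n$. For linear quadratic Gaussian systems, the sequence collapses to one semidefinite program [3], [4]. Atay, Chandrasekaran and Kostina [1] found a second such class. In a *static time-invariant control* (STIC) system, the next state is drawn from a kernel $Q_{X\mid U'}$ that sees only the last action. They proved that

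$$
F(D)=\min\big\{I(X;U\mid U'):\ \mathbb E[c(X,U)]\le D,\ P_U=P_{U'},\ P_{X\mid U'}=Q_{X\mid U'}\big\}. \tag{2}
$$

As the next case, they propose *controlled Markov systems*,

$$
P_{X_{t+1}\mid X_{[t]},U_{[t]}}=Q(\,\cdot\mid X_t,U_t), \tag{3}
$$

which are the standard model of finite-state control. They ask for a single-letter reduction and, failing that, for computable bounds like the $Q$-graph bounds of channel coding [6].

Excluding exact formulas would not settle this question, since a small program accurate to a fraction of a bit would serve almost as well. We show that, within a broad class of convex programs, no such program exists either. At every size in a wide range, the plain multi-letter program is the best in the class up to a constant factor in the error.

*Notation.* We write $[n]=\{1,\dots,n\}$ and $X_{[n]}=(X_1,\dots,X_n)$. Logarithms are base 2. The field with $q$ elements is $\mathbb F_q$, and $\langle c,\mu\rangle=\sum_{x,u}c(x,u)\mu(x,u)$.

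### A. Formal problem setup

The alphabets $\mathcal X,\mathcal U$ are finite. The system (3) is *communicating* if, from every state, every other state is reached with positive probability under some action sequence. A distribution $\mu$ on $\mathcal X\times\mathcal U$ is *invariant* if

$$\textstyle\sum_u\mu(x',u)=\sum_{x,u}\mu(x,u)Q(x'\mid x,u)\quad\text{for all }x'.$$

The least achievable cost $D_{\min}(c)$ is the minimum of $\langle c,\mu\rangle$ over invariant $\mu$. For communicating systems and $D>D_{\min}(c)$, Proposition 1 shows that the limit (1) exists and does not depend on the initial law. We write $F(c,D)$ when the cost function varies.

**Definition.** A *convex formula* for the kernel $Q$, of size $N$ and width $m$, is a program

$$
\widehat F(c,D)=\inf\big\{\ell(z):\ z\in\mathcal H,\ \ \beta_i(z)\in\mathcal C_i\ \ (i\in[N]),\ \ \langle c,\mu(z)\rangle\le D\big\}. \tag{4}
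$$

Here $\mathcal H$ is an affine space of any finite dimension, the maps $\ell,\beta_i,\mu$ are affine, and the sets $\mathcal C_i\subseteq\mathbb R^m$ are convex. The entries of $\mu(z)\in\mathbb R^{\mathcal X\times\mathcal U}$ sum to one. These objects may depend on $Q$ in any way, but not on $c$ or $D$. The *error* of the formula is the supremum of $|\widehat F(c,D)-F(c,D)|$ over all $c:\mathcal X\times\mathcal U\to[0,1]$ and $D>D_{\min}(c)$.

The vector $\mu(z)$ plays the role of $P_{X,U}$. Auxiliary variables and linear equations are free of charge, and the sets $\mathcal C_i$ need not be closed, bounded or computable.

A linear inequality has width 1. A term $a\log(a/b)$, in the objective or on the smaller side of an inequality, costs one constraint of width 3. Thus (2) is a convex formula, as is any relative entropy program [5] in which the cost enters as in (4). A convex $Q$-graph bound would be another example, provided that its graph is chosen from the kernel. A $j\times j$ semidefinite constraint has width $j(j+1)/2$.

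Let $E(M,N,m)$ be the supremum, over communicating kernels with $|\mathcal X|,|\mathcal U|\le M$, of the infimum of the errors of formulas of size $N$ and width $m$. Since $0\le F\le\log M$, the trivial formula $\widehat F=0$ has error at most $\log M$.

### B. Contributions

Our main result determines $E(M,N,m)$ up to a constant factor.

**Theorem 1.** *Fix $\theta\in(0,1)$ and put $\gamma=10^{-6}\theta^2$. If $M$ is sufficiently large, $M\le N\le 2^{M^\gamma}$ and $3\le m\le M^{1-\theta}$, then*

$$
\gamma\,\frac{(\log M)^2}{\log N}\ \le\ E(M,N,m)\ \le\ 6\,\frac{(\log M)^2}{\log N}. \tag{5}
$$

The lower bound needs no complexity assumption. It holds for an explicit system that evaluates a polynomial by Horner's rule. We have not optimized the constants. Table I lists the main consequences.

**Table I.** Worst-case error of the best convex formula of width 3.

| Systems | Size | Error in bits |
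|---|---|---|
| STIC [1] | $M^3$ | $0$ |
| Controlled Markov | $M^{C}$, for any fixed $C\ge 1$ | $\Theta(\log M)$ |
| Controlled Markov | $M^{\Theta(\log M)}$ | $\Theta(1)$ |
| Controlled Markov | $\lfloor 2^{M^\gamma}\rfloor$ | positive |

For comparison, the gap between $F$ and the operational prefix-free rate is at most $\log\log M+O(1)$ bits [2]. So on large systems, replacing $F$ by a polynomial-size formula can lose far more than replacing the operational rate by $F$.

The obstruction remains when the actions do not influence the state. In that case $F$ is the sequential rate-distortion function.

**Theorem 2.** *Let $\gamma=10^{-8}$, let $M$ be sufficiently large, and let $M\le N\le2^{M^\gamma}$. There is an irreducible Markov source, with source and reproduction alphabets of size at most $M$, for which every convex formula of size $N$ and width at most $M^{1/4}$ has error at least $\gamma(\log M)^2/\log N$.*

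Both lower bounds also hold for the operational rate (Remark 1).

The definition (4) leaves out wide semidefinite constraints, nonconvex programs, and programs tailored to the cost function. Our last result covers all of these, as long as they can be built and solved efficiently. It assumes the exponential time hypothesis (ETH). By [22], ETH is equivalent to the existence of $\delta>0$ such that no algorithm decides 3-SAT with $L$ clauses in time $O(2^{\delta L})$.

**Theorem 3.** *Assume ETH. There is $\gamma>0$ with the following property for every integer $k\ge1/\gamma$. No algorithm running in time $O(M^{\gamma k})$ computes $F(D)$ within $(\log M)/(30k)$ bits for all communicating systems with $|\mathcal X|,|\mathcal U|\le M$, rational data of $O(\log M)$ bits per entry, and $D>D_{\min}$. In particular, no polynomial-time algorithm has worst-case error $o(\log M)$.*

The proof of Theorem 1 exploits a difference between convex and affine combinations. Each open-loop policy has rate zero, so an accurate formula must contain a point representing it. We choose a cost function on which every open-loop policy does badly, and for which doing well takes many bits. We then form an affine combination of the representing points that has low cost. Some of its weights are negative, but no narrow convex constraint detects this. The formula therefore reports a rate that is too small.

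### C. Related work

*Rate-limited control.* The closest work is [1], which poses our question and proves (2). For finite Markov systems, [7] studies a steady-state mutual information constraint, [8] computes stationary points of finite-memory approximations, and [9] uses approximate dynamic programming. To our knowledge, no lower bound on the size of general convex formulas for (1) was known.

*Block bounds.* Bracketing the rate-distortion function of a Markov source within $O(1/k)$ by a $k$-letter program goes back to Wyner and Ziv [10]; see [11] for a recent treatment. Proposition 1 combines this idea with the time averaging of [1]. Our main contribution is the matching lower bound.

*Impossibility of finite-letter formulas.* The capacity of general finite-state channels is uncomputable [12], and this has been used to exclude certain finite-letter formulas [13]. Our setting is different: $F$ can be approximated to any accuracy, and the question is how large the program must be.

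*Extended formulations.* Lower bounds on the size of linear programs begin with Yannakakis [14], and [15], [16] prove such bounds for approximate constraint satisfaction. Limits of lifts by products of small cones are studied in [19]. Our proof borrows two tools from this area. One is the decomposition of a high-entropy distribution into pieces that are fixed on a few coordinates and spread out on the rest [17], [16]. The other is the truncated likelihood ratio used in pseudo-calibration [18].

A recent preprint [20] obtains lower bounds for linear and semidefinite formulations from bounded independence, the property of polynomials that we also use. We do not use its results, and we claim no priority for Proposition 4 as a statement about polytopes. The reduction for Theorem 3 uses polynomial fingerprinting, in the spirit of one-way verifiers with small memory [21].

Section II presents the steps leading to Theorem 1, and Section III gives the proofs. Sections IV and V prove Theorems 2 and 3.

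## II. Main Steps in Proof of Theorem 1

Proposition 1 gives the upper bound, and Propositions 2–4 give the lower bound. We repeatedly use the following consequence of the chain rule, valid for any finite-valued random variables:

$$
I(X_{[n]}\to U_{[n]}\mid W)=\sum_{t=1}^n H(X_t\mid X_{[t-1]},U_{[t-1]},W)-H(X_{[n]}\mid U_{[n]},W). \tag{6}
$$

Let $\sigma:\mathcal X\to\mathcal S$ be an onto map such that $Q(\cdot\mid x,u)$ depends on $x$ only through $\sigma(x)$. The identity map always qualifies. Put $V_t=(\sigma(X_t),U_t)$, write the kernel as $Q(\cdot\mid V_t)$, and define

$$
\begin{aligned}
G_k(D)=\min_{P_{V_0,X_{[k]},U_{[k]}}}\ &\tfrac1k I(X_{[k]}\to U_{[k]}\mid V_0)\\
\text{s.t.}\quad &P_{X_t\mid V_0,X_{[t-1]},U_{[t-1]}}=Q(\cdot\mid V_{t-1}),\quad t\in[k],\\
&P_{V_k}=P_{V_0},\qquad \tfrac1k\textstyle\sum_{t}\mathbb E[c(X_t,U_t)]\le D .
\end{aligned}\tag{7}
$$

The constraints are linear. By (6), the objective is a linear function minus $\frac1kH(X_{[k]}\mid U_{[k]},V_0)$, so it is continuous and convex.

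**Proposition 1 (Multi-letter program).** *For a communicating system and $D>D_{\min}$, the limit (1) exists and does not depend on the initial law. For every $k\ge1$,*

$$G_k(D)\le F(D)\le G_k(D)+\frac{\log|\mathcal S|}{k}.$$

*Proof sketch.* Averaging the $k$-blocks of any policy gives a nearly feasible point of (7). Conversely, an optimizer of (7) can be repeated indefinitely if the controller is told $\sigma(X_t)$ once per block. See Section III-B. ∎

For a STIC system one may take $|\mathcal S|=1$ and $k=1$, and then (7) is (2).

The lower bound uses *seeded systems*, which run in periods of $k$ steps. Each period begins with a fresh seed $R$, uniform on a finite set $\mathcal R$. The state at phase $t\in[k]$ is $(t,R,a)$. The register $a$ starts each period at zero and is updated deterministically from the state and the action. We retain only reachable states, so the system is communicating.

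The cost is zero before phase $k$ and is 0 or 1 at phase $k$. The $k$ actions of a period form a *word*, which *passes* at a given seed if it incurs no cost.

**Proposition 2 (Rate needed to pass).** *Suppose that at every seed some word passes, and that every word passes at no more than a fraction $\alpha$ of the seeds. Then $D_{\min}=0$ and*

$$F\Big(\frac1{2k}\Big)\ge\frac1k\Big(\frac12\log\frac1\alpha-1\Big).$$

*Proof sketch.* A passing word confines the seed to a small set. See Section III-C. ∎

We now fix the parameters of the construction. Let $\Lambda\ge23$ be an integer. Let $h$ be a power of 4 that is sufficiently large in terms of $\Lambda$, let $d$ be a positive integer, and set

$$
q=h^\Lambda,\qquad k=2d\le h^{1/4},\qquad \mathcal R\subset\mathbb F_q,\quad|\mathcal R|=h. \tag{8}
$$

The *Horner system* is the seeded system with actions $u\in\mathbb F_q$ and register update $a\mapsto aR+u$. We identify a word $(w_1,\dots,w_k)$ with the polynomial $w(r)=\sum_tw_tr^{k-t}$, so that $aR+u=w(R)$ at phase $k$. Let $\mathcal W$ be the set of these $q^k$ polynomials, and let $\mathbb E_w$ denote the uniform average over $\mathcal W$. The values of a uniform $w$ at any $k$ distinct points are independent and uniform.

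Partition $\mathbb F_q$ into $q/h$ cells of size $h$. A *test* is a family $A=(A_r)_{r\in\mathcal R}$ in which each $A_r$ contains exactly one element of each cell. In a *random test*, all these elements are chosen independently and uniformly.

A test defines the cost function $c_A=\mathbf 1\{t=k,\ aR+u\notin A_R\}$. The word $w$ then fails at the fraction

$$e_A(w)=\tfrac1h\,\big|\{r\in\mathcal R:\ w(r)\notin A_r\}\big|$$

of the seeds. We call $A$ *hard* if every $w\in\mathcal W$ passes at fewer than $\sqrt h$ seeds.

The affine combination is built from the functions

$$
\chi_r(v)=h\,\mathbf 1\{v\in A_r\}-1,\qquad 
\chi_T(w)=\prod_{r\in T}\chi_r(w(r)),\qquad 
\Psi(w)=\sum_{T\subseteq\mathcal R,\ |T|\le d}\chi_T(w).
$$

For every test,

$$
|\Psi|\le2h^{2d},\qquad \mathbb E_w[\Psi]=1,\qquad \mathbb E_w[\Psi\, e_A]=0. \tag{9}
$$

The first bound holds because $|\chi_r|\le h-1$ and there are at most $h^j$ sets of size $j$. For the other two, note that $\chi_r$ has mean 0 and second moment $h-1$ on $\mathbb F_q$. Since $d+1\le k$, independence gives $\mathbb E_w[\chi_T]=0$ for $1\le|T|\le d$, and $\mathbb E_w[\chi_{\{r\}}\chi_T]=(h-1)\mathbf 1\{T=\{r\}\}$ for $|T|\le d$. Hence $\mathbb E_w[\Psi]=1$, and

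$$\mathbb E_w\big[\Psi\,\mathbf 1\{w(r)\in A_r\}\big]=\tfrac1h\,\mathbb E_w\big[\Psi(1+\chi_{\{r\}})\big]=1\quad\text{for each }r.$$

Thus $\Psi$ acts like the density of a distribution on words that always pass. For a hard test no such word exists, so $\Psi$ takes negative values. A function chosen before the test is very unlikely to expose them.

**Proposition 3 (Approximate positivity).** *Let $s=q/h^{19}$ and fix $g:\mathcal W\to[0,1]$. With probability at least $1-2^{-s/2}$ over a random test,*

$$\mathbb E_w[\Psi g]\ge-3h^{-d/2}.$$

*Proof sketch.* We split $g$ into pieces that are fixed at a few points and spread out elsewhere. The fixed points contribute a nonnegative factor, and the other points contribute little. See Section III-D. ∎

The failure probability is small enough for a union bound over a net of all the linear inequalities implied by a convex constraint of width up to about $s$.

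**Proposition 4 (Undetected affine combination).** *Let $b_1,\dots,b_{N'}:\mathcal W\to\mathbb R^m$ be arbitrary maps, where*

$$m+1\le q/h^{20}\qquad\text{and}\qquad 15N'(m+1)\le h^{d/2}. \tag{10}$$

*Then there are a hard test $A$ and real weights $\omega(w)$ such that*

$$
\sum_w\omega(w)=1,\qquad \sum_w|\omega(w)|\le2h^{2d},\qquad \sum_w\omega(w)e_A(w)\le\frac14,
$$

*and $\sum_w\omega(w)b_i(w)\in\operatorname{conv}b_i(\mathcal W)$ for every $i\in[N']$.*

*Proof sketch.* We mix the weights $\Psi/q^k$ with a probability distribution whose mean lies well inside each convex hull. See Section III-E. ∎

## III. Proofs of Theorem 1 and Intermediate Propositions

### A. Proof of Theorem 1

*Upper bound.* Take $\sigma$ to be the identity in (7), and let $\mu(z)$ be the time average of the laws $P_{X_t,U_t}$. The conditional entropy in the objective has at most $M^{2k+2}$ terms. Each term is represented by one constraint of the form

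$$(y,a,b)\in\{0\le a\le b,\ y\ge a\log(a/b)\},$$

and these constraints also enforce nonnegativity of the probabilities. So (7) is a formula of size $M^{2k+2}$ and width 3. By Proposition 1, its error is at most $(\log M)/k$.

Put $x=\log N/\log M$. If $x\ge4$, choose $k=\lfloor x/2\rfloor-1\ge x/6$. If $x<4$, use the trivial formula. In both cases the error is at most $6(\log M)/x$.

*Lower bound, Step 1: parameters.* Let $\Lambda=\lceil22/\theta\rceil$, and let $h$ be the largest power of 4 with $h^{\Lambda+2}\le M$. Set

$$
d=\Big\lceil\frac{8\log N}{\log h}\Big\rceil,\qquad k=2d,\qquad \epsilon=\frac{\log h}{20k}. \tag{11}
$$

We have $M<(4h)^{\Lambda+2}$, $\Lambda+2\le25/\theta$ and $k\le18\log N/\log h$. For large $M$, the assumption $\log N\le M^\gamma$ then gives $k\le h^{1/4}$, so (8) holds. The Horner system has at most $khq\le M$ states and $q\le M$ actions.

Next, $(1-\theta)(\Lambda+2)\le\Lambda-20-2\theta$, so $m+1\le q/h^{20}$ for large $M$. Also $h^{d/2}\ge N^4\ge15(N+1)(m+1)$. Thus (10) holds with $N'=N+1$.

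Finally, $\log h\ge(\log M)/(2\Lambda+4)$ for large $M$, so

$$\epsilon\ge\frac{(\log h)^2}{360\log N}\ge\gamma\,\frac{(\log M)^2}{\log N}.$$

It remains to show that no formula of size $N$ and width $m$ for the Horner system has error at most $\epsilon$.

*Step 2: properties of the system.* Let $\mu_w$ be the time-averaged law of $(X_t,U_t)$ when the word $w$ is played in every period. With $F_0=0$ and $\kappa=1$, the following hold.

- **(a)** Each $\mu_w$ is invariant, and $F(c,D)\le F_0$ whenever $D>\langle c,\mu_w\rangle$.
- **(b)** For every test $A$, we have $\langle c_A,\mu_w\rangle=\kappa\, e_A(w)/k$.
- **(c)** For every hard test $A$, we have $D_{\min}(c_A)=0$ and $F\big(c_A,\kappa/(2k)\big)\ge F_0+4\epsilon$.

Property (a) holds because a fixed action sequence has zero directed information. Property (b) is the definition of $e_A$. For (c), apply Proposition 2 with $\alpha=h^{-1/2}$. A passing word exists at each seed because $A_r$ is nonempty. The resulting bound is $(\frac14\log h-1)/k$, which is at least $4\epsilon$ for large $h$.

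The remaining steps use only (a)–(c). We keep $F_0$ and $\kappa$ general so that Section IV can reuse them.

*Step 3: the formula represents every word.* Suppose that a formula (4) has error at most $\epsilon$. Let

$$\mathcal Z=\{z\in\mathcal H:\ \beta_i(z)\in\mathcal C_i\ (i\in[N]),\ \ \ell(z)\le F_0+2\epsilon\}.$$

We claim that each $\mu_w$ lies in the closure of the convex set $\mu(\mathcal Z)$. Otherwise there are $c$ and $D$ with

$$\langle c,\mu_w\rangle<D<\inf_{z\in\mathcal Z}\langle c,\mu(z)\rangle.$$

All these vectors have entries summing to one, so after shifting and scaling we may assume $0\le c\le1$. By (a), $D>D_{\min}(c)$ and $F(c,D)\le F_0$. But $\widehat F(c,D)\ge F_0+2\epsilon$, which contradicts the error bound.

We can therefore choose $z_w\in\mathcal Z$ for each $w$ so that

$$\|\mu(z_w)-\mu_w\|_1\le\frac{\kappa}{8kh^{2d}}. \tag{12}$$

*Step 4: a spurious feasible point.* Apply Proposition 4 to the maps $b_i(w)=\beta_i(z_w)$, $i\in[N]$, and $b_{N+1}(w)=\ell(z_w)$. It gives a hard test $A$ and weights $\omega$. Put $\tilde z=\sum_w\omega(w)z_w$.

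The weights sum to one, so $\tilde z\in\mathcal H$ and $\beta_i(\tilde z)=\sum_w\omega(w)b_i(w)$. This point lies in $\operatorname{conv}b_i(\mathcal W)\subseteq\mathcal C_i$. In the same way, $\ell(\tilde z)\le F_0+2\epsilon$. By (b) and (12),

$$
\langle c_A,\mu(\tilde z)\rangle\le\frac\kappa k\sum_w\omega(w)e_A(w)+2h^{2d}\cdot\frac{\kappa}{8kh^{2d}}\le\frac{\kappa}{2k}.
$$

Hence $\widehat F(c_A,\kappa/(2k))\le F_0+2\epsilon$. By (c), the error is at least $2\epsilon$, a contradiction. ∎

### B. Proof of Proposition 1

An invariant distribution defines a stationary process, and hence a feasible point of (7). So $G_k$ is finite on $[D_{\min},\infty)$. It is convex, and therefore continuous on $(D_{\min},\infty)$. We fix any initial law and prove

$$G_k(D)\le\liminf_nF_n(D)\le\limsup_nF_n(D)\le G_k(D)+\frac{\log|\mathcal S|}k. \tag{13}$$

Since $k$ is arbitrary and $G_k$ does not involve the initial law, this proves the proposition.

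*First inequality.* Take a policy attaining $F_n(D)$. Let $J=\lfloor(n-1)/k\rfloor$ and $t_j=1+(j-1)k$. For $j\in[J]$, block $j$ consists of the times $t_j+1,\dots,t_j+k$. Let $P_j$ be the joint law of $V_{t_j}$ and the states and actions in block $j$. It satisfies the dynamics constraints of (7).

By the chain rule, the terms $I(X_{[t]};U_t\mid U_{[t-1]})$ in block $j$ sum to at least the directed information of the block conditioned on $(X_{[t_j]},U_{[t_j]})$. Now condition only on $V_{t_j}$. In (6), this leaves the first sum unchanged and cannot decrease the subtracted entropy. So block $j$ contributes at least $k$ times the objective of (7) at $P_j$.

Let $\bar P=\frac1J\sum_jP_j$. It satisfies the dynamics constraints and has cost at most $nD/(Jk)$. By convexity, its objective is at most $nF_n(D)/(Jk)$. Its marginals of $V_0$ and $V_k$ differ by at most $1/J$ in each entry, because the difference telescopes. Let $n\to\infty$ along a subsequence that attains the lower limit and on which $\bar P$ converges. The limit is feasible for (7), which proves the inequality.

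*Last inequality.* Fix $D'\in(D_{\min},D)$ and let $P$ attain $G_k(D')$. Draw $v^*\sim P_{V_0}$. Play independent uniform actions until the first time $\tau$ at which $V_\tau=v^*$. The system is communicating and $\sigma$ is onto, so $\mathbb E\tau<\infty$.

After time $\tau$, play blocks of length $k$ using the kernels $P_{U_t\mid V_0,X_{[t]},U_{[t-1]}}$. In each block, $V_0$ is the value of $V$ just before the block. Since $P_{V_k}=P_{V_0}$, every block has law $P$. The expected cost up to time $n$ is at most $\mathbb E\tau\cdot\max c+(n+k)D'$, which is at most $nD$ for large $n$.

To bound the rate, append the following information to the actions:

- $v^*$ at time 1;
- the indicator of $V_t=v^*$ at each time $t\le\tau$;
- $\sigma(X_t)$ at the last time of each block.

By (6), this cannot decrease the directed information. The past enlarged actions determine whether $t\le\tau$. After $\tau$, they also determine the position in the current block and its starting value $V_0$.

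The times $t\le\tau$ contribute at most $\log(|\mathcal S||\mathcal U|)+\mathbb E\tau\cdot\log(2|\mathcal U|)$. Given the enlarged past, a block starting from $V_0=v$ is independent of the earlier states and has law $P(\cdot\mid V_0=v)$. So it contributes at most $I(X_{[k]}\to U_{[k]}\mid V_0=v)+\log|\mathcal S|$. On average this is $kG_k(D')+\log|\mathcal S|$.

All terms are nonnegative, so we may include $\lceil n/k\rceil$ full blocks. Dividing by $n$, letting $n\to\infty$, and then letting $D'\uparrow D$ completes (13). ∎

### C. Proof of Proposition 2

A controller that knows the seed can always pass, so $D_{\min}=0$.

Start the system at the beginning of a period and take $n=Jk$. Let $R_j$ and $W_j$ be the seed and word of period $j$, and let $p_j$ be the probability that this period passes. An average cost of at most $1/(2k)$ forces $\frac1J\sum_jp_j\ge\frac12$.

Given the actions, the states and the seeds determine each other. Thus (6) gives

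$$I(X_{[n]}\to U_{[n]})=J\log|\mathcal R|-H(R_{[J]}\mid U_{[n]})\ge\sum_{j}\big(\log|\mathcal R|-H(R_j\mid W_j)\big).$$

Given $W_j$ and the fact that it passes, $R_j$ has at most $\alpha|\mathcal R|$ possible values. Conditioning on whether the period passes gives

$$H(R_j\mid W_j)\le1+\log|\mathcal R|-p_j\log(1/\alpha).$$

Summing over $j$ and dividing by $Jk$ proves the claim. ∎

### D. Proof of Proposition 3

*Decomposition.* For a measure $\nu$ on $\mathcal W$, write $|\nu|$ for its total mass. Start from $\nu(w)=g(w)/q^k$, and repeat the following step while $|\nu|>h^{-3d}$.

Consider the pairs $(I,v)$ with $I\subseteq\mathcal R$, $|I|\le k$, $v\in\mathbb F_q^I$ and

$$\nu\{w|_I=v\}\ge(h^{12}/q)^{|I|}\,|\nu|. \tag{14}$$

The empty set qualifies. Choose a pair with $|I|$ as large as possible. Let the *piece* $\lambda$ be the restriction of $\nu$ to $\{w|_I=v\}$, and subtract $\lambda$ from $\nu$.

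Because $g\le1$, we have $\nu\{w|_I=v\}\le q^{-|I|}$. Then (14) gives $h^{12|I|}<h^{3d}$, so $|I|<d/4$. If $T$ is disjoint from $I$ and $1\le|T|\le d$, then $|I\cup T|\le k$. The maximality of $|I|$ therefore gives

$$\lambda\{w|_T=v'\}\le(h^{12}/q)^{|T|}\,|\lambda|\qquad\text{for all }v'\in\mathbb F_q^T. \tag{15}$$

Each step removes a word from the support of $\nu$, so there are at most $q^k$ pieces. The decomposition does not depend on the test.

*Concentration.* For a piece $\lambda$ and a set $T$ disjoint from its $I$, put

$$Y_T=|\lambda|^{-1}\sum_w\lambda(w)\chi_T(w).$$

Let $1\le|T|\le d$. By (15), the law of $w|_T$ under $\lambda/|\lambda|$ has Euclidean norm at most $(h^{12}/q)^{|T|/2}$. Lemma 1 in the Appendix bounds the $s$-th moment over the random test:

$$\|Y_T\|_s\le\big(h\sqrt s\cdot h^6/\sqrt q\big)^{|T|}=h^{-5|T|/2}.$$

By Markov's inequality, $|Y_T|>h^{-2|T|}$ with probability at most $h^{-s/2}\le2^{-s}$. There are at most $q^k2^h$ pairs $(\lambda,T)$. Since $s\ge h^4$, we have $q^k2^h\le2^{s/2}$ for large $h$. So with probability at least $1-2^{-s/2}$, every piece satisfies

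$$\sum_{T\cap I=\emptyset,\ |T|=j}|Y_T|\le h^{-j},\qquad 1\le j\le d. \tag{16}$$

*Positivity.* Assume (16), and consider a piece with pair $(I,v)$. Split each set in the definition of $\Psi$ into its parts inside and outside $I$. This gives

$$
\frac1{|\lambda|}\sum_w\lambda(w)\Psi(w)=\sum_{T\cap I=\emptyset,\ |T|\le d}Y_T\,\Pi_{d-|T|},
\qquad
\Pi_j=\sum_{I'\subseteq I,\ |I'|\le j}\ \prod_{r\in I'}\chi_r(v_r).
$$

We always have $|\Pi_j|\le\prod_{r\in I}(1+|\chi_r(v_r)|)\le h^{|I|}$. For $j\ge|I|$, the sum is complete and equals $\Pi=\prod_{r\in I}(1+\chi_r(v_r))\ge0$.

Since $Y_\emptyset=1$, the terms with $|T|\le d-|I|$ add up to at least $\Pi\,(1-\sum_{j\ge1}h^{-j})\ge0$. The remaining terms add up to at least

$$-h^{|I|}\sum_{j>d-|I|}h^{-j}\ge-h^{2|I|-d}\ge-h^{-d/2}.$$

The pieces have total mass at most 1, so together they contribute at least $-h^{-d/2}$ to $\mathbb E_w[\Psi g]$. The leftover measure has mass at most $h^{-3d}$, so by (9) it contributes at least $-2h^{-d}$. The total is at least $-3h^{-d/2}$. ∎

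### E. Proof of Proposition 4

*Choice of the test.* Under a random test, the number of seeds at which a fixed word passes is binomial with parameters $h$ and $1/h$. It is at least $\sqrt h$ with probability at most $1/(\sqrt h)!\le2^{1-\sqrt h}$. Since $\log|\mathcal W|\le\Lambda h^{1/4}\log h$, the test is hard with probability at least $3/4$ for large $h$.

Let $\mathcal G_i$ be the set of functions $\phi\circ b_i:\mathcal W\to[0,1]$ with $\phi$ affine. It lies in the unit ball, for the supremum norm, of a space of dimension at most $m+1$. By the usual volume bound, it contains an $h^{-3d}$-net with at most $(3h^{3d})^{m+1}$ elements.

By (10), the logarithm of the total size of these $N'$ nets is at most

$$\frac d2\log h+\frac sh\log(3h^{3d}).$$

Since $d\le h^{1/4}$, this is at most $s/4$ for large $h$. So with probability at least $1-2^{-s/4}\ge 3/4$, the conclusion of Proposition 3 holds for every element of every net.

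Fix a hard test with this property. Approximating by net elements and using (9), we obtain

$$\mathbb E_w[\Psi g]\ge-3h^{-d/2}-2h^{2d}h^{-3d}\ge-5h^{-d/2}\qquad\text{for all }i\text{ and all }g\in\mathcal G_i. \tag{17}$$

*Choice of the weights.* Let $\mathcal P_i=\operatorname{conv}b_i(\mathcal W)$. Write its centroid, taken within its affine hull, as $\sum_w\pi_i(w)b_i(w)$ for a probability distribution $\pi_i$.

A $j$-dimensional convex body $\mathcal P$ with centroid at the origin satisfies $-\mathcal P\subseteq j\mathcal P$ [23, §34]. It follows that an affine function that is nonnegative on $\mathcal P_i$, with maximum 1 there, is at least $1/(m+1)$ at the centroid. Define

$$\omega(w)=\frac34\cdot\frac{\Psi(w)}{q^k}+\frac1{4N'}\sum_{i=1}^{N'}\pi_i(w).$$

The three numerical claims of the proposition follow from (9) and $e_A\le1$.

It remains to show that $y_i=\sum_w\omega(w)b_i(w)$ lies in the polytope $\mathcal P_i$. It suffices to prove $\phi(y_i)\ge0$ for every affine $\phi$ that is nonnegative on $\mathcal P_i$. The weights sum to one, so $\phi(y_i)=\sum_w\omega(w)\phi(b_i(w))$.

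If $\phi$ vanishes on $\mathcal P_i$, this sum is zero. Otherwise, scale $\phi$ so that its maximum on $\mathcal P_i$ is 1. Then $\phi\circ b_i\in\mathcal G_i$, and (17) and (10) give

$$\phi(y_i)\ge-\frac{15}4h^{-d/2}+\frac1{4N'(m+1)}\ge0.\qquad∎$$

## IV. Uncontrolled Markov Sources

A source cannot store the controller's word in a register. To prove Theorem 2, we let random masks do this work instead.

*The source.* Each period has a fresh uniform seed $R\in\mathcal R$ and independent uniform masks $Z_1,\dots,Z_k\in\mathbb F_q$. The state at phase $t$ is $(t,R,Z_t,\Sigma_t)$, where $\Sigma_t=Z_1+\dots+Z_t$. This is an irreducible Markov chain on its reachable states. A reproduction symbol is a triple $(u,v,y)\in\mathbb F_q^3$.

Put $\kappa=1/(k\log q)$. A test $A$ defines the distortion measure

$$
c_A=\begin{cases}1,& v\ne Z_t+uR^{k-t},\\ \kappa,& v=Z_t+uR^{k-t},\ \ t=k,\ \ y-\Sigma_k\notin A_R,\\ 0,&\text{otherwise.}\end{cases}
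$$

*Proof of Theorem 2.* Take $\Lambda=81$, let $h$ be the largest power of 4 with $h^{243}\le M$, and define $d,k,\epsilon$ by (11). Both alphabets have at most $q^3\le M$ symbols. For large $M$, we have $M^{1/4}+1\le h^{61}=q/h^{20}$ and $\log h\ge(\log M)/486$. As in Step 1, (8) and (10) hold, and $\epsilon\ge10^{-8}(\log M)^2/\log N$. By Steps 3 and 4, it suffices to verify (a)–(c) with $F_0=\log q$.

For a word $w$, consider the policy

$$u_t=w_t,\qquad v_t=Z_t+w_tR^{k-t},\qquad y_t=v_1+\dots+v_t,$$

and let $\mu_w$ be its time-averaged law. The policy is implemented by sending $v_t$, which takes $\log q$ bits per step. This gives (a). Since $y_k-\Sigma_k=w(R)$, we also get (b).

For (c), let $A$ be hard. An encoder that chooses $y$ freely incurs no distortion, so $D_{\min}(c_A)=0$. Now take any policy over $J$ periods with average distortion at most $\kappa/(2k)$. Give each period one of three types:

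- type 2 if some step has distortion 1;
- type 1 if its only distortion is the final $\kappa$;
- type 0 if it has no distortion.

Let $p_0,p_1,p_2$ be the probabilities of these types, averaged over the periods. The expected distortion per period is at most $\kappa/2$. Hence $p_2\le\kappa/2$ and $p_0\ge1/2$.

In types 0 and 1, the seed and the reproductions determine all the masks. In type 0 we have, in addition,

$$\sum_tu_tR^{k-t}+\Big(y_k-\sum_tv_t\Big)=y_k-\Sigma_k\in A_R.$$

The left side is the value at $R$ of a polynomial in $\mathcal W$ that is determined by the reproductions. Since $A$ is hard, fewer than $\sqrt h$ seeds are possible.

Conditioning on the type, we find that the average entropy of a period's states given its reproductions is at most

$$\log3+\log h-\tfrac12p_0\log h+p_2\,k\log q\le\tfrac34\log h+3.$$

The periods of the source are independent, and each has entropy $\log h+k\log q$. By (6),

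$$F\big(c_A,\kappa/(2k)\big)\ge\log q+\frac{\frac14\log h-3}{k}\ge F_0+4\epsilon$$

for large $h$. ∎

**Remark 1 (Operational rate).** Define the operational rate as the upper limit of the least average length of prefix-free messages that achieves cost $D$. We allow a codebook consisting of the empty string alone. This rate is at least $F$ [2], so it satisfies (c). The policies used for (a) are zero-delay codes with exactly $F_0$ bits per step, so it also satisfies (a). The lower bounds of Theorems 1 and 2 therefore hold with the operational rate in place of $F$.

## V. Arbitrary Algorithms

*Proof of Theorem 3.* Fix $k$, and take a 3-CNF formula with $L$ clauses, where $L$ is large. Put $b=\lceil L/k\rceil$, $q=2^b$ and $M=q^4$. Divide the clauses into $k$ groups of at most $b$ clauses.

A *local assignment* for a group gives a truth value to each occurrence of a variable in the group, in such a way that all its clauses are satisfied. Different occurrences of one variable may disagree. For each group, fix a map from $\{0,1\}^{3b}$ onto its local assignments.

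List all pairs of consecutive occurrences of the same variable. There are at most $3L$ such pairs. Given a local assignment for every group, let $x_j,x_j'\in\{0,1\}$ be the two values in pair $j$, and set

$$f(r)=\sum_j(x_j+x_j')\,r^j\in\mathbb F_q[r].$$

The field has characteristic 2. So the formula is satisfiable exactly when some choice of local assignments makes $f$ the zero polynomial. Also $f=f_1+\dots+f_k$, where $f_t$ depends only on the local assignment of group $t$.

Define a seeded system with $\mathcal R=\mathbb F_q$. An action consists of a string in $\{0,1\}^{3b}$ and a guess in $\mathbb F_q$. At phase $t$, the string selects a local assignment for group $t$, and $f_t(R)$ is added to the register. A word passes if $f(R)=0$ or if its last guess equals $R$. Both alphabets have size at most $M$, and the system can be written down in time $O(M^C)$ for an absolute constant $C$. Because of the guess, $D_{\min}=0$.

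If the formula is satisfiable, one word passes at every seed, so $F(1/(2k))=0$. Otherwise every word passes at no more than $3L+1$ seeds, and Proposition 2 gives

$$F\Big(\frac1{2k}\Big)\ge\frac{b-\log(3L+1)-2}{2k}\ge\frac b{3k}=\frac{\log M}{12k}.$$

An estimate with error at most $(\log M)/(30k)$ distinguishes the two cases. If $k\ge1/\gamma$ and the estimate takes time $O(M^{\gamma k})$, the total time is

$$O\big(M^{(C+1)\gamma k}\big)=O\big(2^{4(C+1)\gamma L}\big).$$

For $\gamma=\delta/(4C+4)$, this contradicts ETH. Finally, a polynomial-time algorithm with error $o(\log M)$ would meet both the time bound and the error bound once $k$ is a large enough constant. ∎

## VI. Conclusion

The single-letter formula for STIC systems has no polynomial-size analogue for general controlled Markov systems among convex formulas of width at most $M^{1-\theta}$, even with error $o(\log M)$. Throughout the range of Theorem 1, the multi-letter program (7) has the optimal order of error for its size. Proposition 1 also locates the source of the error: it is governed by the number of bits of the current state that influence the next one. This number is zero for STIC systems and of order $\log M$ for the Horner system.

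The results concern the worst case as the alphabets grow, and they leave room for small formulas for structured families of plants. The unconditional bound does not cover semidefinite constraints of arbitrary polynomial width, which Theorem 3 reaches only under ETH and when they are efficiently constructed and solved. A further question comes from the duality with channel coding in [1]. We do not know whether the feedback capacity of finite-state channels, with the state known to the encoder, obeys the same size–accuracy tradeoff.

## Appendix

The following is a standard Khintchine-type estimate. We write $\|Y\|_s=(\mathbb E|Y|^s)^{1/s}$ for random variables, with the expectation taken over a random test, and $\|a\|$ for the Euclidean norm of an array.

**Lemma 1.** *For $T\subseteq\mathcal R$, $a:\mathbb F_q^T\to\mathbb R$ and $s\ge2$,*

$$\Big\|\sum_va(v)\prod_{r\in T}\chi_r(v_r)\Big\|_s\le(h\sqrt s)^{|T|}\,\|a\|.$$

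*Proof.* Call the sum $Y$, and assume $a\ne0$. First let $|T|=1$. Then $Y$ is a sum of independent centered variables, one for each cell. The variable for a cell $B$ lies in an interval of length

$$h\big(\max_Ba-\min_Ba\big)\le\sqrt2\,h\,\|a|_B\|.$$

Hoeffding's lemma gives $\mathbb Ee^{\pm xY}\le\exp(x^2h^2\|a\|^2/4)$ for $x>0$. Combine this with $|Y|^s\le(s/(ex))^se^{x|Y|}$ at $x=\sqrt{2s}/(h\|a\|)$. The result is

$$\mathbb E|Y|^s\le2\big(h\|a\|\sqrt{s/(2e)}\big)^s\le(h\sqrt s\,\|a\|)^s.$$

For larger $T$, fix $r\in T$ and write $Y=\sum_{v\in\mathbb F_q}\chi_r(v)Y_v$, where the $Y_v$ are independent of $A_r$. Apply the first case conditionally on the $Y_v$, and then Minkowski's inequality in $L^{s/2}$:

$$\|Y\|_s\le h\sqrt s\,\Big\|\sum_vY_v^2\Big\|_{s/2}^{1/2}\le h\sqrt s\,\Big(\sum_v\|Y_v\|_s^2\Big)^{1/2}.$$

Induction on $|T|$ completes the proof. ∎
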